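\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent$#1^{\mathrm{o}}$.}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the stability of sampling rules for file sharing\\
with any number of chunks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study file-sharing systems with $k\ge2$ chunks, one seed, and peers who
leave as soon as they have the file. A peer accepts a chunk with a
probability that depends on how many members of a random sample hold it.
The dependence is arbitrary, except that a chunk seen exactly once must
have a positive chance. When every chunk is tested on a sample of its own,
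we find the critical input rate explicitly for every such rule and every
$k$: the system is stable below it and transient above it. This rate is
non-decreasing in $k$, so two chunks are the hardest case. Off one critical
surface of rules, the system is stable at all input rates exactly when its
large system limit is stable, and the mean sojourn time is then bounded
uniformly over input rates $\lambda\ge1$. On that surface the equivalence
can fail. When one sample of at least three peers serves all chunks and the
rarest accepted chunk is taken, we show that stability at all input rates
for two chunks implies the same for every $k$.
\end{abstract}

\section{Introduction}

In a BitTorrent-like system \cite{cohen}, a file is cut into $k$ chunks and
offered by a permanent seed. Peers arrive empty at rate $\lambda$ and copy
chunks from randomly chosen members of the population. If they leave
immediately on completion, one chunk may almost disappear. The population
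then consists mostly of a growing \emph{one-club} of peers who wait for
that chunk.

Massouli\'e and Vojnovi\'c \cite{mv} studied the deterministic large system
limit of a model in which a server hands out the first chunk. Norros,
Reittu and Eirola \cite{nre} asked whether the chunks can be kept in
balance without such help, and compared five systems with two chunks. They
also raised two general questions. They suggested that two chunks may be
the hardest case for stability. They also pointed out that no implication
was known, in either direction, between the stability of the Markov process
and that of its large system limit.

Hajek and Zhu \cite{hz} proved that if a useful chunk is never refused, the
critical input rate is just the upload rate of the seed. Zhu and Hajek
\cite{zh} found how this rate grows when peers linger after completion. For
peers who do not linger, several particular protocols are known to be
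stable at all rates. O\u{g}uz, Anantharam and Norros \cite{oan} proved this
for their common chunk protocol and for Reittu's rule \cite{reittu}, which
accepts a chunk held by exactly one of three sampled peers. Group
suppression \cite{bw} and distributed mode suppression \cite{rps} were
proved stable for two chunks. Sojourn time bounds independent of $\lambda$
were obtained in \cite{rps,kms} for protocols that use the global chunk
frequencies.

This paper treats a whole family of local rules and locates the boundary
between success and failure. A rule is a list of probabilities
$a_1>0,a_2,\dots,a_m$: a chunk held by $l$ of $m$ sampled peers is accepted
with probability $a_l$. Suppose that each missing chunk is tested on a
separate sample. We prove that the critical input rate is
\[
\lambda_k=\frac{ma_1}{(1-R_k)_+},\qquad
R_k=\begin{cases}
0&\text{if }a_m>0,\\[1mm]
\displaystyle\frac{a_1}{a_{m-1}}\sum_{d=1}^{k-1}\frac{H_d}{d}
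&\text{if }a_m=0,
\end{cases}
\]
where $H_d=1+\frac12+\dots+\frac1d$ and division by zero gives $\infty$.
Only three entries of the list matter. Moreover, $\lambda_k$ is
non-decreasing in $k$, and every rule with $a_m=0$ sustains all input rates
once $k$ is large enough. The same number $R_k$ governs the large system
limit, which is stable if $R_k>1$ and unstable if $R_k<1$. When $R_k>1$,
the mean sojourn time is bounded uniformly in $\lambda\ge1$. When $R_k=1$,
the limit can be unstable although the Markov process is stable at all
rates. (For discrepancies between the two kinds of stability in reaction
networks, see \cite{am}.) Thus both questions of \cite{nre} have answers
within this family. We also treat peers who use one common sample of size
$m\ge3$ and take the rarest accepted chunk. There we show that a rule which
is stable at all rates for two chunks remains so for every $k$.

The view of the holders of a rare chunk as a branching population, weighted
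by remaining lifetimes, comes from \cite{hz,zh}, and the formula for
$\lambda_k$ has the same shape as the one in \cite{zh}. The Lyapunov
function of \cite{oan} already combines the total demand with penalties for
a rare chunk and for a shortage of newcomers. Logarithmic penalties are
standard in persistence theory \cite{benaim}. The main new ingredient is
the analysis of a layer of about $\sqrt{\lambda N}$ peers on their way into
a one-club of size $N$. This layer determines $R_k$.

Section \ref{prelisec} contains definitions and preliminaries. The models
are defined and analysed in Section \ref{modelsec}, and Section
\ref{conclsec} lists what remains open.

\section{Definitions and preliminaries}\label{prelisec}

Our processes are irreducible, non-explosive continuous time Markov chains
whose states are vectors of non-negative integers, with finitely many
transitions out of each state. We write $q(s,s')$ for the intensities and
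\[
\cL V(s)=\sum_{s'}q(s,s')\,(V(s')-V(s))
\]
for the generator. A chain is \emph{stable} if it is positive recurrent. We
use three standard criteria. For the first two see \cite{mt}; the third is
the optional stopping theorem.

\begin{itemize}
\item[(D1)] If $V\ge0$ and $\cL V\le-c<0$ outside a finite set, the chain
is stable.
\item[(D2)] If the chain is stable, $V,f\ge0$ and $\cL V\le C-f$, then
$\E f\le C$ in the stationary state.
\item[(D3)] Let $\cG$ be a proper subset of the state space, and let
$\partial\cG$ consist of the states outside $\cG$ that are reached from it
in one jump. If $T\ge0$ on $\cG\cup\partial\cG$, $\cL T\le0$ on $\cG$ and
$\inf_{\cG}T<\inf_{\partial\cG}T$, the chain is transient.
\end{itemize}

The \emph{large system limit} is the differential equation obtained from
the drift of $s/\lambda$ as $\lambda\to\infty$. Its input rate is one.
Following \cite{nre}, we call it \emph{globally stable} if there is a
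compact subset of the open positive orthant in which every trajectory
started in that orthant ultimately stays.

The next lemma concerns the flow of peers towards a one-club. It is proved
in the Appendix. Let $J$ be a set of $k-1$ elements and let $\beta>0$. For
a non-negative vector $v=(v_E)$ indexed by the non-empty subsets of $J$,
put
\[
\mu_j=\sum_{E\ni j}v_E,\qquad V_d=\sum_{|E|=d}v_E,
\]
\[
F_E(v)=1_{\{E=J\}}+\beta\sum_{j\in J\setminus E}\mu_jv_{E\cup\{j\}}
-\beta v_E\sum_{j\in E}\mu_j .
\]

\begin{lemma}\label{flow}
There are a quadratic polynomial $\Lambda$ and a constant $c>0$ such that,
for all $v\ge0$,
\[
\nabla\Lambda\cdot F\le-c\Lambda,\qquad
\Lambda\ge c\sum_{j\in J}\Big(\mu_j-\frac1{\sqrt\beta}\Big)^2
+c\sum_{d=1}^{k-1}\Big(V_d-\frac1{d\sqrt\beta}\Big)^2 .
\]
The sublevel sets of $\Lambda$ in $\{v\ge0\}$ are bounded, and $\Lambda$
vanishes at a point $v^*$ with positive components.
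\end{lemma}

\section{Models and results}\label{modelsec}

\subsection{Separate Samples and Common Sample systems}

The chunks are $1,\dots,k$, where $k\ge2$. The state is $s=(s_D)$, where
$s_D$ is the number of peers whose set of \emph{missing} chunks is
$D\neq\emptyset$. Empty peers arrive at Poisson rate $\lambda$, and a peer
leaves when it obtains its last chunk. Let $N$ be the number of peers, not
counting the seed. Of these, $n_i$ hold chunk $i$ and $u_i=N-n_i$ lack it.

A \emph{sample} consists of $m$ independent uniform draws from the $N$
peers and the seed. A \emph{rule} is a vector $(a_1,\dots,a_m)\in[0,1]^m$
with $a_1>0$. A missing chunk that occurs $l\ge1$ times in the sample is
accepted with probability $a_l$, with independent coins for different
chunks. Thus chunk $i$ is accepted with probability $g_i=g(p_i)$, where
\[
p_i=\frac{n_i+1}{N+1},\qquad
g(p)=\sum_{l=1}^m\binom ml a_l\,p^l(1-p)^{m-l}.
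\]
Each peer acts at Poisson rate one and downloads at most one chunk at a
time, instantaneously.

\begin{itemize}
\item In the \emph{Separate Samples system}, the peer tests its missing
chunks on independent samples. It downloads a uniformly chosen accepted
chunk, if there is one.
\item In the \emph{Common Sample system}, for which we always assume
$m\ge3$, one sample serves all chunks. The peer downloads an accepted chunk
with the smallest count, if there is one, and breaks ties uniformly.
\end{itemize}

Reittu's protocol is the Common Sample system with the rule $(1,0,0)$. In
both systems the download rate of a peer is a polynomial in the
probabilities $s_D/(N+1)$ and $1/(N+1)$. The large system limit has the
same rates with the seed removed.

Put $\alpha=g'(0)=ma_1$ and, if $a_m=0$, $\beta=-g'(1)=ma_{m-1}$. Let
\[
c_k=\sum_{d=1}^{k-1}\frac{H_d}{d},\qquad\text{so that}\qquad
c_2=1,\quad c_3=\tfrac74,\quad c_4=\tfrac{85}{36},\quad
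c_k\sim\tfrac12\log^2k .
\]
As in the Introduction, $R_k=0$ if $a_m>0$ and
$R_k=c_k\alpha/\beta\in(0,\infty]$ otherwise. Further,
$\lambda_k=\alpha/(1-R_k)$ if $R_k<1$ and $\lambda_k=\infty$ otherwise.

\begin{theorem}\label{sepT}
For every rule and every $k\ge2$, the Separate Samples system is stable if
$\lambda<\lambda_k$ and transient if $\lambda>\lambda_k$.
\end{theorem}

\begin{theorem}\label{comT}
Let $m\ge3$. If $R_2\ge1$, the Common Sample system is stable for all
$k\ge2$ and all $\lambda>0$. If $R_2<1$ and $\lambda>\lambda_2$, it is
transient for $k=2$, and for every $k$ if $a_m>0$.
\end{theorem}

\begin{theorem}\label{limT}
\begin{itemize}
\item[(i)] Consider the Separate Samples system with $R_k>1$ or the Common
Sample system with $R_2>1$. There are $\theta,C>0$, depending on the rule
and on $k$, such that in the stationary state
\[
\E\exp\big(\theta\sqrt{N/\lambda}\big)\le C
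\qquad\text{for all }\lambda\ge1 .
\]
In particular, the mean sojourn time is bounded uniformly in $\lambda\ge1$.
The large system limit is globally stable.
\item[(ii)] If $R_k<1$, the large system limit of the Separate Samples
system has a non-empty open set of initial states from which $N\to\infty$.
\item[(iii)] The conclusion of (ii) also holds for $k=2$ and the rule
$(1,0)$. Here $R_2=1$, so the stochastic system is stable for every
$\lambda$.
\end{itemize}
\end{theorem}

For example, suppose that a chunk is accepted when the first of three
sampled peers holds it, unless the other two hold it as well. This is the
rule $(\frac13,\frac23,0)$. With separate samples, $\lambda_2=2$,
$\lambda_3=8$, and $\lambda_k=\infty$ for $k\ge4$. As another example, take
any rule with $a_1=1$. In either system and for any $k$, it is stable at
all input rates if and only if $a_m=0$.

\medskip
\emph{Remark.} The following heuristic explains $R_k$ when $a_m=0<\beta$.
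Suppose that nearly all $N$ peers lack only chunk 1. A newcomer obtains
chunk $j\ne1$ at rate about $\beta u_j/N$. Since these downloads must occur
at total rate $\lambda$, the rate per peer settles at
$\sqrt{\beta\lambda/N}$. Call its inverse $\tau$. About $\lambda\tau/d$
peers then lack $d$ of the common chunks. One who receives chunk 1 at that
stage stays for a further mean time $H_d\tau$. A holder of chunk 1 passes
it to a given peer at rate $\alpha/N$. So a unit of holding time generates
$(\alpha/N)\sum_d(\lambda\tau/d)H_d\tau=R_k$ further units. The upload rate
$\alpha$ of the seed is thereby multiplied by $1+R_k+R_k^2+\cdots$.

\subsection{The neighbourhood of a one-club}

Throughout the proofs, $\lambda$ ranges over a set $I$ that is either a
single point or $[1,\infty)$. The positive constants $c,C$ and the symbols
$O(\cdot)$, $o(\cdot)$ are uniform in the state and in $\lambda\in I$. In
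both cases $1/\lambda\le C$.

Let $r(D,i)$ be the rate at which one peer with missing set $D$ downloads
$i\in D$. In both systems,
\begin{equation}\label{r1}
r(D,i)\le g_i\le\sum_{j\in D}r(D,j)\le1,\qquad
r(D,i)\ge\frac\alpha k\,p_i(1-p_i)^{m-1}.
\end{equation}
The last bound comes from samples in which $i$ occurs once, and it shows
that the chains are irreducible. With separate samples,
\begin{equation}\label{r2}
r(D,j)\ge g_j\Big(1-\sum_{l\in D\setminus\{j\}}g_l\Big).
\end{equation}
We always have $g(p)\le mp$. If $a_m=0$, then also $g(p)\le m(1-p)$, and in
both systems
\begin{equation}\label{r3}
r(D,i)\ge\alpha p_i\Big(1-C\Big(1-\frac{s_{\{i\}}}{N+1}\Big)\Big).
\end{equation}
With separate samples this follows from (\ref{r2}). With a common sample,
consider samples made of one holder of $i$ and $m-1$ peers who lack only
$i$. In these, $i$ has count one and every other chunk has count at least
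$m-1\ge2$.

The total demand $W=\sum_ju_j$ satisfies $N\le W\le kN$. Denote the total
download rate by $\lambda\sigma$, and put
\[
w=\sqrt{1+W/\lambda},\qquad \nu=\lambda w,\qquad \cA=w\cL .
\]
Asymptotic statements refer to $w\to\infty$. Note that $w\nu=\lambda+W$,
and that the total jump intensity of the rescaled generator $\cA$ is
$\nu(1+\sigma)$. By (\ref{r1}),
\begin{equation}\label{sig}
\max_ju_jg_j\le\lambda\sigma\le\sum_ju_jg_j .
\end{equation}
An arrival adds $k$ to $W$ and a download subtracts one. Concavity and
Taylor's formula give
\begin{equation}\label{wdrift}
k-\sigma-O\Big(\frac{1+\sigma}{W}\Big)\le\cA(2w)\le k-\sigma .
\end{equation}

Next we attach coordinates to a chunk $i$, omitting the index $i$ when
possible. Let $n=n_i$, and let $J$ be the set of the other chunks. For
non-empty $E\subseteq J$, put
\[
z_E=s_E+s_{E\cup\{i\}},\qquad v=v^i=z/\nu .
\]
In the notation of Lemma \ref{flow}, $\mu_j=u_j/\nu$. Suppose that $v$ lies
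in a fixed bounded set. A jump then changes $v$ by $\Delta z/\nu+O(1/W)$.
Since $\nu/W$ and $1/\nu$ are $O(1/w)$, every $C^2$ function $\Psi$
satisfies
\begin{equation}\label{chain}
\cA\Psi(v)=\nabla\Psi(v)\cdot\frac{\cL z}{\lambda}
+O\Big(\frac{1+\sigma}{w}\Big).
\end{equation}

We count the holders of $i$ with weights:
\[
h=h_i=\sum_{\emptyset\ne E\subseteq J}\omega(|E|)\,s_E .
\]
The weights are either \emph{linear}, $\omega(d)=d$, or \emph{harmonic},
$\omega(d)=H_d$, with $\omega(0)=0$. In both cases $n\le h\le kn$. The
upward jumps of $h$ are at most $k$ and the downward jumps at most one. We
have $\cA h=\gamma-\delta$, where
\begin{align*}
\gamma&=w\sum_E\omega(|E|)\,s_{E\cup\{i\}}\,r(E\cup\{i\},i),\\
\delta&=w\sum_E\big(\omega(|E|)-\omega(|E|-1)\big)\,s_E\sum_{j\in E}r(E,j).
\end{align*}

\begin{lemma}\label{layer}
Let $a_m=0<\beta$ and use harmonic weights. Consider the Separate Samples
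system, or the Common Sample system with $k=2$. For $\Psi\in C^2$ and $v$
in a fixed bounded set,
\begin{equation}\label{chainF}
\cA\Psi(v)=\nabla\Psi(v)\cdot F(v)+O\Big(\frac{1+\sigma}{w}\Big).
\end{equation}
If $\Lambda(v)\le1$ and $\zeta=\sqrt{\Lambda(v)}+(1+\sigma)/w$, then
\begin{equation}\label{three}
\begin{gathered}
\gamma=\sqrt\beta\,R_k(n+1)(1+O(\zeta)),\qquad
\delta=\sqrt\beta\,n\,(1+O(\zeta)),\\
\sigma=\Big(k-1+\frac{\alpha(n+1)}{\lambda}\Big)(1+O(\zeta)).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
As $v$ is bounded, all but $O(\nu)$ peers lack only $i$. Hence
$s_{\{i\}}/(N+1)$ and $w\nu/(N+1)$ are both $1+O(1/w)$, while $p_i$ and
$1-p_j$, $j\in J$, are $O(1/w)$. Therefore all $g_l$ are $O(1/w)$, and
$wg_j=\beta\mu_j+O(1/w)$ for $j\in J$. By (\ref{sig}),
$n+1\le C\lambda\sigma$, so that $n/\nu$ and $wg_i$ are $O(\sigma/w)$. It
follows that
\begin{equation}\label{rj}
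w\,r(D,j)=\beta\mu_j+O\Big(\frac{1+\sigma}{w}\Big),\qquad j\in D\cap J .
\end{equation}
Here we used (\ref{r2}) for separate samples, and the bound
$r(D,j)\ge g_j-g_i$ from (\ref{r1}) when $k=2$. Also, by (\ref{r1}) and
(\ref{r3}),
\begin{equation}\label{ri}
r(D,i)=\alpha p_i(1+O(1/w)).
\end{equation}

An arrival increases $z_J$ by one. A download of $i$ does not change $z$,
and a download of $j\in J$ moves one unit from $E$ to $E\setminus\{j\}$, or
removes it if $E=\{j\}$. Since $z/\lambda=wv$, (\ref{rj}) gives
$\cL z/\lambda=F(v)+O((1+\sigma)/w)$, and (\ref{chainF}) follows from
(\ref{chain}).

By Lemma \ref{flow}, $\mu_j=1/\sqrt\beta+O(\zeta)$ and
$V_d=1/(d\sqrt\beta)+O(\zeta)$. Since
$s_{E\cup\{i\}}/\nu=v_E+O(n/\nu)$, (\ref{ri}) yields
\[
\gamma=\alpha(n+1)\Big(\sum_dH_dV_d+O(\zeta)\Big)
=\alpha(n+1)\Big(\frac{c_k}{\sqrt\beta}+O(\zeta)\Big).
\]
The formula for $\delta$ follows from (\ref{rj}) and $H_d-H_{d-1}=1/d$.
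Finally, each $j\in J$ contributes $\beta\mu_j^2+O(\zeta)=1+O(\zeta)$ to
$\sigma$, and $i$ contributes $\alpha(n+1)(1+O(1/w))/\lambda$.
\end{proof}

\subsection{Unstable systems}

In this subsection $\lambda$ is fixed and $i=1$.

\begin{proposition}\label{tr1}
If $a_m>0$ and $\lambda>\alpha$, both systems are transient.
\end{proposition}

\begin{proof}
Use linear weights and put $Y=\sum_{j\ne1}u_j$, so that $n\le h\le Y$. Let
$\eta$ be small, and suppose that $Y\le\eta N$ and $N\ge1/\eta$. Then
$p_1\le2\eta$ and $p_j\ge1-\eta$ for $j\ne1$. By (\ref{r1}), a peer who
lacks some $j\neq1$ downloads chunks other than 1 at rate at least
$g_j-g_1\ge c_0:=a_m/2$. Therefore
\begin{equation}\label{greedy}
\begin{gathered}
\cL Y\le k\lambda-c_0Y/k,\qquad
\cL h\le Yg_1-c_0n\le C\eta(n+1)-c_0n,\\
\cL u_1\ge\lambda-(\alpha+C\eta)(n+1),
\end{gathered}
\end{equation}
where $C$ depends on neither $\eta$ nor $\lambda$.

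Put $Z=u_1-\lambda h/c_0\le N$ and $\cG=\{Z>Z_0,\ Y<\eta Z\}$, with
$Z_0\ge1/\eta$. On $\cG$, for small $\eta$,
\[
\cL Z\ge(\lambda-\alpha-C\eta)(n+1)\ge c(n+1).
\]
The jumps of $Z$ are bounded and have total rate at most $C(n+1)$. Hence
$\cL(1/Z)\le-cZ^{-2}$ if $Z_0$ is large. The jumps of $Y$ are bounded and
have total rate at most $\lambda+Y$, so $\cL Y^3\le C-cY^3$. Since
$(n+1)/Z\le2\eta$, we get, for small $\eta$,
\[
\cL(Y^3/Z^3)\le Z^{-3}\big(C-cY^3+C\eta(Y+k)^3\big)\le CZ^{-3}.
\]
Thus $T=1/Z+(Y/Z)^3$ satisfies $\cL T\le0$ on $\cG$ for large $Z_0$. It is
at least $\min(1/Z_0,\eta^3)$ on $\partial\cG$, and it is arbitrarily small
on $\cG$ when $Y=0$ and $N$ is large. Apply (D3).
\end{proof}

\begin{proposition}\label{tr2}
Let $a_m=0$, $R_k<1$ and $\lambda>\lambda_k$. Then the Separate Samples
system is transient, and so is the Common Sample system if $k=2$.
\end{proposition}

\begin{proof}
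Here $\beta>0$. Use harmonic weights and put
\[
\cG=\{w>w_0,\ \Lambda(v)<\eta^2,\ h<\sqrt w\},\qquad Z=2w-h/\sqrt\beta .
\]
We choose first $\eta$ small and then $w_0$ large. On
$\cG\cup\partial\cG$ we have $w\le Z\le2w$. On $\cG$, (\ref{sig}) gives
$\sigma\le C(n+1)\le C\sqrt w$. So the total jump intensity of $\cA$ is
$O(w^{3/2})$, and $\zeta\le\eta+O(w^{-1/2})$.

By (\ref{wdrift}) and (\ref{three}),
\[
\cA Z=(n+1)\Big(1-R_k-\frac\alpha\lambda+O(\zeta)\Big)\ge c(n+1).
\]
The jumps of $w$ are $O(1/w)$. Those of $h$ are bounded, and their
$\cA$-intensity is at most $\gamma+k\delta\le C(n+1)$. Hence
\[
\cA(1/Z)\le-c(n+1)Z^{-2}+C(n+1)Z^{-3}\le-cw^{-2}.
\]

By (\ref{chainF}) and Lemma \ref{flow},
$\cA\Lambda\le-c\Lambda+Cw^{-1/2}$. The jumps of $\Lambda$ are $O(1/w)$.
Taylor's formula and Young's inequality give
\[
\cA\Lambda^{12}\le-c\Lambda^{12}+Cw^{-1/2}(\Lambda+1/w)^{10}\le Cw^{-3}.
\]

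Since $R_k<1$, (\ref{three}) gives $\cA h\le C-ch$, and thus
$\cA h^6\le C-ch^6$. A jump changes $w^{-3}$ by a factor $1+O(w^{-2})$, so
\[
\cA(h^6w^{-3})\le w^{-3}\big(C-ch^6+Cw^{-1/2}(h+k)^6\big)\le Cw^{-3}.
\]

Consequently $T=1/Z+\Lambda^{12}+h^6w^{-3}$ satisfies $\cL T\le0$ on $\cG$.
On $\partial\cG$ it is at least $\min(1/(2w_0),\eta^{24},1)$. It is
arbitrarily small in the states with $n=0$, $z=\lfloor\nu v^*\rfloor$ and
$W$ large. Apply (D3).
\end{proof}

\subsection{Stable systems}

\begin{proposition}\label{st1}
If $a_m>0$ and $\lambda<\alpha$, the Separate Samples system is stable.
\end{proposition}

\begin{proof}
Let $\rho_j$ be the total download rate of chunk $j$, and let
$\rho=\sum_j\rho_j$. Fix $0<\eta<(\alpha-\lambda)/(k^2\lambda)$ and put
$V=\sum_ju_j^2+\eta W^2$. Then
\[
\cL V=2\sum_ju_j(\lambda-\rho_j)+2\eta W(k\lambda-\rho)+O(1+\rho).
\]
If $\rho$ exceeds a suitable constant $\rho_0$, this is at most $-1$ for
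large $N$.

Suppose that $\rho\le\rho_0$. Since $g(p)\ge cp$ on $[0,1]$, (\ref{sig})
gives $u_j(n_j+1)\le C(N+1)$. So each chunk has either $u_j\le C$ or
$n_j\le C$. For large $N$ the set $D$ of chunks of the second kind is
non-empty, because $W\ge N$, and $s_D=N-O(1)$. By (\ref{r2}),
$\rho_j\ge\alpha-o(1)$ for $j\in D$. Hence
$\cL V\le-2N(\alpha-\lambda-\eta k^2\lambda-o(1))$, and (D1) applies.
\end{proof}

From now on $a_m=0$. We treat four cases together:
\begin{itemize}
\item[(a)] either system, $\alpha>\beta$;
\item[(b)] either system, $\alpha=\beta$;
\item[(c)] separate samples, $\beta>0$ and $R_k>1$;
\item[(d)] separate samples, $R_k\le1$ and $\lambda<\lambda_k$.
\end{itemize}
In (b) and (d) the set $I$ is a single point. In (a) and (c) it may also be
$[1,\infty)$. We use linear weights in (a) and (b), and harmonic weights in
(c) and (d). The Lyapunov function is
\[
\Phi=2w+A\sum_{i=1}^k\varphi(h_i)+\sum_{i=1}^k\Psi(v^i),\qquad
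\varphi(h)=M\log_+\frac{M+L\lambda}{M+h},
\]
where $\Psi\ge0$ is a $C^2$ function that is constant outside a bounded
set. The first term decreases when downloads are frequent. The second
decreases when a rare chunk multiplies. The third decreases while the layer
of newcomers, in which it can multiply, is being built up.

\begin{proposition}\label{drift}
In each of the cases (a)--(d), one can choose $A$, $M$, $L$, $\Psi$ and
$w_0$, independently of $\lambda\in I$, so that for every sufficiently
small $\theta>0$ there is $c>0$ with
\[
\cL e^{\theta\Phi}\le-c\,e^{\theta\Phi}/w\qquad\text{whenever }w\ge w_0 .
\]
\end{proposition}

\begin{proof}
The constants $A$ and $M\ge2k$ are specified in steps $5^{\mathrm o}$ and
$6^{\mathrm o}$, in terms of the rule, $k$ and $I$ only. They determine a
threshold $\sigma_0$. After that we fix $L$ and $\Psi$, and finally $w_0$.

\step1 \emph{The function $\varphi$.} Put $\psi=M/(M+h)$ and
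$\varepsilon=k/(M+h)\le\frac12$. From $n\le h\le kn$ we get
\begin{equation}\label{psi}
1\le\psi\,(n+1)\le M,\qquad 1-\psi\le kn/M .
\end{equation}
A downward jump of $h$ of size $t$ increases $\varphi$ by at most
$(1+\varepsilon)\psi t$. An upward jump of size $t$ does not increase
$\varphi$, and decreases it by at least $(1-\varepsilon)\psi t$ if
$h\le L\lambda-k$. Let $-G_i\le0$ be the contribution of the upward jumps
to $\cA\varphi(h_i)$, and let $G=\sum_iG_i$. Then
\begin{equation}\label{phi}
\cA\varphi(h_i)\le(1+\varepsilon)\psi\delta-G_i,\qquad
G_i\ge(1-\varepsilon)\psi\gamma\quad\text{if }h_i\le L\lambda-k .
\end{equation}
Moreover, $\psi\delta\le Mw\sum_jg_j$. For $t>0$ and $w\ge2$ we have
\begin{equation}\label{wg}
wg_j\le t\sigma+C/t .
\end{equation}
Indeed, if $u_j\ge\nu/t$, then $wg_j\le t\sigma$ by (\ref{sig}). Otherwise
$wg_j\le mwu_j/N\le m(\lambda+W)/(tN)\le C/t$.

\step2 \emph{The function $\Psi$.} In all cases we shall have, for every
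$i$,
\begin{equation}\label{Psi}
\cA\Psi(v^i)\le-P(v^i)+o(1+\sigma)
\end{equation}
with a function $P\ge0$ of bounded support. It suffices to check this for
bounded $v^i$, because elsewhere $\cA\Psi(v^i)=0$ for large $w$.

In (a) and (b), let $\mu=\sum_{j\ne i}\mu_j$. Since
$u_jg_j/\lambda\le C\mu_j^2$, there is $\mu_0>0$, depending only on the
rule and $k$, such that
\[
\frac1\lambda\,\cL\sum_{j\ne i}u_j\ge k-1-C\mu^2\ge\frac12
\qquad\text{if }\mu\le2\mu_0 .
\]
Take $\Psi=\chi(\mu)$, where $\chi$ is smooth and non-increasing, has slope
$-2(k+1)$ on $[0,\mu_0]$, and vanishes on $[2\mu_0,\infty)$. By
(\ref{chain}), (\ref{Psi}) holds with $P=(k+1)1_{\{\mu\le\mu_0\}}$.

In (c) and (d), take $\Psi=\chi(\Lambda)$, where $\chi\ge0$ is smooth,
non-decreasing and ultimately constant. By (\ref{chainF}) and Lemma
\ref{flow}, (\ref{Psi}) holds with $P=c\,\chi'(\Lambda)\Lambda$, where $c$
is the constant of that lemma. We choose $\chi$ in step $6^{\mathrm o}$.

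\step3 \emph{States with frequent downloads.} Add (\ref{wdrift}),
(\ref{phi}) and (\ref{Psi}), and use (\ref{wg}) with a small $t$. For large
$w$ this gives
\begin{equation}\label{global}
\cA\Phi\le C_0-\frac\sigma2-AG-\sum_iP(v^i),
\end{equation}
where $C_0$ depends on $A$ and $M$ but not on $L$ or $\Psi$. Thus
$\cA\Phi\le-1$ if $\sigma\ge\sigma_0:=2C_0+2$. In steps
$4^{\mathrm o}$--$6^{\mathrm o}$ we assume $\sigma\le\sigma_0$ and show
that $\cA\Phi\le-c$ for large $w$.

\step4 \emph{Rare chunks.} Call $j$ \emph{rare} if $p_j\le\frac12$, and
\emph{common} otherwise. By (\ref{sig}), there is $c_1>0$, depending only
on the rule, such that
\begin{equation}\label{quiet}
\sigma\ge c_1\frac{n_j+1}{\lambda}\quad(j\text{ rare}),\qquad
\sigma\ge c_1\mu_j^2\quad(j\text{ common},\ \beta>0).
\end{equation}
So $n_j=O(\lambda)$ for rare $j$, and we can fix $L$ so that
$h_j\le L\lambda-k$ for all rare $j$. For common $j$ and large $w$ we have
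$h_j\ge n_j>L\lambda+1$, and hence $\cA\varphi(h_j)=0$. Further,
$(1-p_j)g(p_j)\le\sigma_0\lambda/N=o(1)$, and $g>0$ on $(0,1)$. Thus
$u_j=o(N)$ for common $j$. As $W\ge N$, some chunk $i$ is rare.

If a second chunk is rare, at least $N/2$ peers lack both. Then (\ref{r1})
gives $\gamma\ge cw(n+1)$, so $G\ge cw$ by (\ref{psi}) and (\ref{phi}).
Now (\ref{global}) gives $\cA\Phi\le-1$ for large $w$.

It remains to treat states in which $i$ is the only rare chunk. In these,
$s_{\{i\}}/(N+1)\to1$, $w\nu/(N+1)\to1$, $h=o(\nu)$, and
\begin{equation}\label{one}
\cA\Phi\le k-\sigma
-A\psi\big[(1-\varepsilon)\gamma-(1+\varepsilon)\delta\big]-P(v)+o(1).
\end{equation}

\step5 \emph{One rare chunk, cases (a) and (b).} With linear weights,
$\sum_E|E|\,s_{E\cup\{i\}}=\nu\mu-h$. By (\ref{r3}) and (\ref{r1}),
\[
\gamma\ge(\alpha-o(1))(n+1)(\mu-o(1)),\qquad
\delta\le wn\sum_{j\ne i}g_j\le(\beta+o(1))\,n\mu .
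\]
Using $\beta\le\alpha$ and (\ref{psi}), we obtain from (\ref{one})
\[
\cA\Phi\le k-\sigma-A\mu\,(B-o(1))-(k+1)1_{\{\mu\le\mu_0\}}+o(1),
\]
where
\[
B=\psi\big[\alpha+(\alpha-\beta)n-2\alpha\varepsilon(n+1)\big].
\]
Put $b=(\alpha-\beta)/2$ in case (a) and $b=\alpha/3$ in case (b), and let
$A=2(k+1)/(b\mu_0)$. Whenever $B\ge b$, we get $\cA\Phi\le-1+o(1)$, both
for $\mu\le\mu_0$ and for $\mu>\mu_0$.

In case (a), choose $M$ with $2\alpha k/M\le b$. Then
$B\ge b\,\psi\,(n+1)\ge b$ in all the states considered.

In case (b), $n+1\le M/(4k)$ implies $\psi\ge\frac45$ and
$\varepsilon(n+1)\le\frac14$, so that $B\ge b$. If $n+1>M/(4k)$, we still
have $B\ge-2\alpha k$. By (\ref{quiet}), $\mu\le k\sqrt{\sigma/c_1}$ and
$\sigma\ge c_1M/(4k\lambda)$. Hence
\[
\cA\Phi\le k-\sigma+3\alpha k^2A\sqrt{\sigma/c_1}+o(1)\le-1+o(1)
\]
if $M$ is large enough. This choice is possible because $A$ does not depend
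on $M$.

\step6 \emph{One rare chunk, cases (c) and (d).} Suppose first that
$\Lambda(v)\le M^{-2}$. For large $w$, both $\zeta$ and $\varepsilon$ are
then at most $k/M$. Below, $C$ does not depend on $M$. By (\ref{three}) and
(\ref{one}),
\[
\cA\Phi\le k-\sigma
-A\sqrt\beta\,\psi\Big[R_k(n+1)-n-\frac CM(n+1)\Big]+o(1).
\]
In case (c), choose $M$ with $C/M\le(R_k-1)/2$, and $A$ with
$A\sqrt\beta\,(R_k-1)/2=k+1$. Then (\ref{psi}) gives $\cA\Phi\le-1+o(1)$.

In case (d), take $A=1/\sqrt\beta$. Write $R_k(n+1)-n=1-(1-R_k)(n+1)$ and
insert $\sigma$ from (\ref{three}). By (\ref{psi}),
\begin{align*}
\cA\Phi&\le1-\psi
+(n+1)\Big(\psi(1-R_k)-\frac\alpha\lambda+\frac CM\Big)+o(1)\\
&\le(n+1)\Big(1-R_k-\frac\alpha\lambda+\frac{C+k}{M}\Big)+o(1).
\end{align*}
Since $\lambda<\lambda_k$, this is at most $-c$ for a large $M$.

Finally, suppose that $\Lambda(v)>M^{-2}$. By (\ref{quiet}) all $\mu_j$ are
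bounded, so $\Lambda(v)\le\Lambda_0$ for a constant determined by
$\sigma_0$. Choose $\chi$ so steep on $[M^{-2},\Lambda_0]$ that $P\ge C_0+1$
there. Then (\ref{global}) gives $\cA\Phi\le-1$.

\step7 \emph{Exponentiation.} We have shown that $\cA\Phi\le-c$ for
$w\ge w_0$. A convex combination of this inequality and (\ref{global})
gives $\cA\Phi\le-c(1+\sigma+G)$.

The jumps of $2w+\sum_i\Psi(v^i)$ are $O(1/\nu)$, and those of
$\varphi(h_i)$ are bounded. By step $1^{\mathrm o}$, the increases of
$\varphi(h_i)$ contribute at most $C(1+\sigma)$ to $\cA\varphi(h_i)$.
Therefore
\[
\Gamma:=w\sum_{s'}q(s,s')(\Phi(s')-\Phi(s))^2\le C(1+\sigma+G).
\]
For $\theta\le1$ we have
$\cA e^{\theta\Phi}\le e^{\theta\Phi}(\theta\cA\Phi+C\theta^2\Gamma)$, and
the claim follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{sepT} and \ref{comT}]
Since $\Phi\ge2w$, the function $e^{\theta\Phi}/w$ is bounded away from
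zero. By Proposition \ref{drift} and (D1), the system is stable in each of
the cases (a)--(d). With separate samples and $a_m=0$, the cases (a), (c)
and (d) cover all $\lambda<\lambda_k$. Proposition \ref{st1} covers
$a_m>0$. With a common sample, the condition $R_2\ge1$ is the union of (a)
and (b). The transience statements are Propositions \ref{tr1} and
\ref{tr2}.
\end{proof}

\subsection{Sojourn times and large system limits}

\begin{proof}[Proof of Theorem \ref{limT}]
(i) We are in case (a) or (c) with $I=[1,\infty)$. Let $U=e^{\theta\Phi}$,
with $\theta$ so small that also $\kappa:=\theta AkM\le\frac18$. Put
\[
f_i=\Big(\frac{\lambda}{n_i+1}\Big)^{\kappa}e^{-u_i/\lambda}.
\]

On $\{w<w_0\}$ the total jump rate is $O(\lambda)$, and the jumps of
$2w+\sum_i\Psi(v^i)$ are $O(1/\lambda)$. The term $\varphi(h_i)$ increases
at rate at most $n_i$, each time by at most $2\psi$. By (\ref{psi}), it
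follows that $\cL U\le CU$ on this set. On the same set $n_i+1$ and $u_i$
are $O(\lambda)$, so that
\[
U\le C\max_ie^{\theta Ak\varphi(h_i)}\le C\sum_if_i .
\]
Together with Proposition \ref{drift}, this gives in all states
\begin{equation}\label{U}
\cL U\le-cU/w+C_1\sum_if_i .
\end{equation}

Three kinds of transitions change $f_i$. Arrivals multiply it by
$e^{-1/\lambda}\le1-1/(2\lambda)$. Departures of holders of $i$ have rate
at most $n_i$ and multiply it by at most $1+\kappa/n_i$. Downloads of $i$
have rate at most $u_ig_i$ and multiply it by at most $1+2/\lambda$. Thus
\[
\cL f_i\le f_i\Big(-\frac38+\frac{2u_ig_i}{\lambda}\Big).
\]
If $u_ig_i>\lambda/16$, then $n_i+1\ge\lambda/(16m)$, and so
$f_iu_ig_i/\lambda\le C(u_i/\lambda)e^{-u_i/\lambda}\le C$. In every state,
therefore, $\cL f_i\le C-f_i/4$.

Let $\hat U=U+8C_1\sum_if_i$. Since $\sqrt U\ge e^{\theta w}\ge\theta w$,
(\ref{U}) yields
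\begin{equation}\label{Uhat}
\cL\hat U\le C-c\sqrt{\hat U}
\end{equation}
for all states and all $\lambda\ge1$. By (D2), $\E e^{\theta w}\le C$. As
$w\ge\sqrt{N/\lambda}$, this is the asserted moment bound. By Little's law,
the mean sojourn time equals $\E N/\lambda$, so it is bounded too.

For the large system limit, regard $\hat U$ as a function of $s/\lambda$
and $1/\lambda$. As $\lambda\to\infty$ it converges to a locally Lipschitz
function $\hat U_\infty$ on the open orthant. In the scaled variables,
$\hat U_\infty$ is given by the same formulas with
\[
w=\sqrt{1+W},\quad v=z/w,\quad \varphi(h)=M\log_+(L/h),\quad
f_i=n_i^{-\kappa}e^{-u_i}.
\]
Off the hyperplanes $\{h_i=L\}$ the convergence is locally $C^1$. There,
(\ref{Uhat}) shows that the derivative of $\hat U_\infty$ along the
limiting vector field is at most $C-c\,\hat U_\infty^{1/2}$. By
mollification, this inequality holds in integrated form along every
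trajectory. Trajectories exist for all times and stay in the open orthant,
since $\dot N\le1$ and $\dot s_D\ge-s_D$.

Hence every trajectory ultimately satisfies $\hat U_\infty\le C$, and so
$N\le C$ and $n_i\ge c$ for all $i$. The mass $s_D$ of empty peers obeys
$\dot s_D\ge1-s_D$, so it is ultimately at least $\frac12$. All $p_i$ are
then bounded away from 0 and 1, and by (\ref{r1}) all $r(D,i)$ are bounded
away from zero. Thus $\dot s_D\ge c\,s_{D\cup\{j\}}-s_D$ for $j\notin D$.
By downward induction on $|D|$, every component is ultimately bounded below
by a positive constant that does not depend on the trajectory. This is
global stability.

\medskip
(ii) Let $i=1$. If $a_m>0$, divide (\ref{greedy}) by $\lambda$ and let
$\lambda\to\infty$. On the closure of the set
$\{u_1>u_0,\ Y<\eta u_1,\ h<\eta\}$, with $\eta$ small, we get
\[
\dot u_1\ge\tfrac12,\qquad\dot h\le0,\qquad\dot Y\le k-c_0Y/k .
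\]
For large $u_0$ this set is forward invariant, and $N\to\infty$ in it.

If $a_m=0$, let $\lambda\to\infty$ in Lemma \ref{layer}. On the closure of
\[
\mathcal O=\{w>w_0,\ \Lambda<\eta^2,\ h<\eta\},
\]
where $\sigma$ is bounded by (\ref{sig}), we obtain
\begin{equation}\label{det}
w\dot\Lambda\le-c\Lambda+O(1/w),\qquad
\dot W=k-\sigma=1+O(\eta+1/w),
\end{equation}
and $w\dot h=\sqrt\beta\,(R_k-1+O(\eta+1/w))\,n$. For small $\eta$ and
large $w_0$, the non-empty open set $\mathcal O$ is therefore forward
invariant, and $\dot W\ge\frac12$ in it.

\medskip
(iii) Now $g(p)=2p(1-p)$ and $h=n$. The estimates (\ref{det}) still hold,
so a trajectory can leave $\mathcal O$ only by reaching $n=\eta$. Put
$x=u_2/N$. Then $s_{\{1,2\}}\le xN$, $g_1\le2n/N$ and $g_2=2x(1-x)$, which
gives
\[
\dot n=s_{\{1,2\}}\,g_1\Big(1-\frac{g_2}2\Big)-ng_2
\le n\big[2x(1-x+x^2)-2x(1-x)\big]=2nx^3 .
\]
In $\mathcal O$ we have $x=O(1/w)$ and $\dot W\ge\frac12$, so the time
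integral of $x^3$ up to the exit from $\mathcal O$ is $O(1/w_0)$. For large
$w_0$, a trajectory that starts in $\mathcal O$ with $n<\eta/2$ never
leaves it, and $N\to\infty$.
\end{proof}

\section{Concluding remarks}\label{conclsec}

Within the rules considered here, a chunk held by the entire sample must be
refused if all input rates are to be sustained. Once it is refused, it is
enough that a chunk seen once be accepted at least as readily as a chunk
missed once. With two chunks this condition is also necessary. With $k$
chunks and separate samples it can be relaxed by exactly the factor $c_k$.
With separate samples, a sample size of two already suffices.

Several cases are not settled. We have not treated the boundary rate
$\lambda=\lambda_k$. For a common sample with $R_2<1$, we have only the
transience statements of Theorem \ref{comT}. In particular, the critical
rate for $k\ge3$, $a_m=0$ and $a_1<a_{m-1}$ is not determined. Different
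chunks then compete within one sample even near the one-club, and Lemma
\ref{flow} would need a replacement. We have not tracked the dependence of
the sojourn time bound on $k$. Finally, as in \cite{hz,oan}, empty peers
can be sampled and the rule applies to every download. The five systems of
\cite{nre} differ in these respects and are not special cases of our
theorems.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{flow}]
Put $e_j=\mu_j-1/\sqrt\beta$ and $\xi_d=V_d-1/(d\sqrt\beta)$ for
$1\le d\le k-1$, and let $\xi_k=0$. A dot denotes the derivative along $F$.

Summing $F_E$ over the sets $E\ni j$ gives $\dot\mu_j=1-\beta\mu_j^2$, that
is,
\[
\dot e_j=-\sqrt\beta\,(1+\sqrt\beta\,\mu_j)\,e_j .
\]
Since $1+\sqrt\beta\,\mu_j\ge c(1+|e_j|)$, the derivative of $|e|^2$ is at
most $-c(|e|^2+|e|^3)$.

Summing $F_E$ over the sets with $|E|=d$ gives
\[
\dot\xi_d=\sqrt\beta\,\big((d+1)\xi_{d+1}-d\,\xi_d\big)+O(|v|\,|e|).
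\]
The linear part is triangular with a negative diagonal. Hence there is a
positive definite quadratic form $Q(\xi)$ with
\[
\dot Q\le-2|\xi|^2+C|\xi|\,|v|\,|e| .
\]
Because $|v|\le\sum_j\mu_j$, both $|v|$ and $|\xi|$ are at most $C(1+|e|)$.
The last term is therefore at most $|\xi|^2+C|e|^2$ when $|e|\le1$, and at
most $C|e|^3$ when $|e|>1$.

It follows that $\Lambda=Q(\xi)+C_2|e|^2$, with $C_2$ large, satisfies
$\dot\Lambda\le-|\xi|^2-|e|^2\le-c\Lambda$. The lower bound on $\Lambda$ is
clear, and its sublevel sets are bounded because $|v|\le C(1+|e|)$.
Finally, $e$ and $\xi$ vanish at the point
\[
v^*_E=\Big(\sqrt\beta\,|E|\binom{k-1}{|E|}\Big)^{-1}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{am} A.~Agazzi and J.~C. Mattingly. Seemingly stable chemical
kinetics can be stable, marginally stable, or unstable. \emph{Commun. Math.
Sci.} 18, 2020.

\bibitem{benaim} M.~Bena\"{\i}m. Stochastic persistence. arXiv:1806.08450.

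\bibitem{bw} O.~Bilgen and A.~B. Wagner. A new stable peer-to-peer protocol
with non-persistent peers. arXiv:1708.09087.

\bibitem{cohen} B.~Cohen. Incentives build robustness in BitTorrent.
\emph{Workshop on Economics of Peer-to-Peer Systems}, 2003.

\bibitem{hz} B.~Hajek and J.~Zhu. The missing piece syndrome in
peer-to-peer communication. \emph{Stochastic Systems} 1, 2011.
arXiv:1002.3493.

\bibitem{kms} N.~Khan, M.~Moharrami and V.~Subramanian. Rarest-first with
probabilistic-mode-suppression. arXiv:2211.00213.

\bibitem{mv} L.~Massouli\'e and M.~Vojnovi\'c. Coupon replication systems.
\emph{Proc. ACM SIGMETRICS}, 2005.

\bibitem{mt} S.~P. Meyn and R.~L. Tweedie. Stability of Markovian processes
III: Foster--Lyapunov criteria for continuous-time processes. \emph{Adv.
Appl. Probab.} 25, 1993.

\bibitem{nre} I.~Norros, H.~Reittu and T.~Eirola. On the stability of
two-chunk file-sharing systems. \emph{Queueing Systems} 67, 2011.
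arXiv:0910.5577.

\bibitem{oan} B.~O\u{g}uz, V.~Anantharam and I.~Norros. Stable distributed
P2P protocols based on random peer sampling. \emph{IEEE/ACM Trans.
Networking} 23, 2015. An earlier version, which treats Reittu's rule only
for two chunks, is arXiv:1107.3166.

\bibitem{rps} V.~Reddyvari, P.~Parag and S.~Shakkottai. Mode-suppression: a
simple, stable and scalable chunk-sharing algorithm for P2P networks.
arXiv:1904.04191.

\bibitem{reittu} H.~Reittu. A stable random-contact algorithm for
peer-to-peer file sharing. \emph{Proc. 4th International Workshop on
Self-Organizing Systems}, 2009.

\bibitem{zh} J.~Zhu and B.~Hajek. Stability of a peer-to-peer communication
system. \emph{IEEE Trans. Inform. Theory} 58, 2012. arXiv:1110.2753.

\end{thebibliography}

\end{document}
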